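# A Sharp Threshold for Error Propagation and Conditioning in Sparse Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a Gaussian Bayesian network with equal noise variances can be learned by estimating the precision matrix once and then deleting terminal vertices, with a rank-one update after each deletion. We ask how much these updates can magnify the initial error. Suppose that each of the $p$ variables has at most $d$ children, and that its parents explain at most a fraction $\eta$ of its variance. We prove that there is a sharp threshold at $d\eta=1$. Below, at and above the threshold, the worst-case magnification has order $1$, $p^{1/3}$ and $p$, and the worst-case largest eigenvalue of the covariance matrix has order $1$, $p^{2/3}$ and $p$. We determine both quantities throughout the critical window, and below the threshold we find the exact supremum of the eigenvalue. We deduce that estimating the distribution to small relative spectral error takes order $\log p$, $p^{2/3}$ and $p$ samples in the three regimes, although order $\log p$ samples recover the graph in all three. Finally, we construct two sparse networks with bounded variances that orient an edge of weight one in opposite directions, while their precision matrices agree entrywise up to nearly $1/p$.

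## 1 Introduction

**Motivation.** Ghoshal and Honorio (2017) gave a polynomial-time algorithm for learning the directed acyclic graph (DAG) of a Gaussian Bayesian network (GBN) with equal noise variances. It computes one estimate $\widehat\Omega$ of the precision matrix. Whenever it identifies a terminal vertex $i$, it removes that vertex by the update

$$\widehat\Omega\leftarrow\widehat\Omega_{-i,-i}-\widehat\Omega_{-i,i}\widehat\Omega_{i,-i}/\widehat\Omega_{ii}.\tag{1}$$

Their sample bound depends on quantities attached to single vertices, such as Markov blanket sizes and marginal variances. Their proof applies the entrywise error bound for the first estimate to all of the updated matrices.

This raises a question. In a sparse network with bounded variances, how large can a small error become after $p-1$ updates? The error made at a vertex is passed to its ancestors, so the answer depends on how far the influence of one variable can spread. We therefore need to know when local bounds on degrees and variances control the global conditioning of a network.

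**Contribution.** Let $d$ bound the number of children of a vertex, let $\eta$ bound the $R^2$ of each variable on its parents, and put $\theta=d\eta-1$. We show that the updates magnify small errors by the largest sum of squared total effects of one variable. They break down when the error reaches the reciprocal of the largest covariance eigenvalue. Our main result gives the worst case of both quantities over all DAGs and all weights, up to factors depending on $d$.

| Regime | Magnification | Largest eigenvalue |
|---|---|---|
| $\theta\le-p^{-1/3}$ | $1/\lvert\theta\rvert$ | $1/\theta^2$ |
| $\lvert\theta\rvert\le p^{-1/3}$ | $p^{1/3}$ | $p^{2/3}$ |
| $p^{-1/3}\le\theta\le1/4$ | $\theta^2p$ | $\theta p$ |

These are the critical exponents of the Erdős–Rényi random graph, although our networks are not random. For $\theta<0$ and unit noise, we prove that the eigenvalue is at most $(1-\sqrt{d\eta})^{-2}$, and this constant is optimal.

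The transition also determines a minimax sample complexity (Theorem 3). When the variance bound is a large enough constant, the instability affects every method that sees only an entrywise approximation of the precision matrix (Theorem 4).

## 2 Related Work

We begin with learning guarantees and then turn to the probabilistic ideas that we use.

Peters and Bühlmann (2014) proved that equal noise variances identify the DAG. Ghoshal and Honorio (2018) and Chen et al. (2019) order the vertices by conditional variances. Gao et al. (2022) obtain sharper sample bounds by assuming that the covariance spectrum is bounded. Daskalakis et al. (2025) remove this assumption for graph recovery, and Shin et al. (2026) give a polynomial-time method with improved dependence on the in-degree. These last two methods run new regressions as the order is built, so they avoid (1). For a known DAG, Bhattacharyya et al. (2022) study learning in total variation, which takes a number of samples at least linear in $p$.

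The closest earlier result on conditioning is due to Daskalakis et al. (2025). For each $a<1$ they give networks with bounded variances and condition number of order at least $p^a$. We show that linear growth is possible, locate the exact variance bound at which growth starts, and prove matching upper bounds. The perturbation expansion of a Schur complement in Lemma 2 is classical (Higham, 1990).

On a tree, $d\eta=1$ is the threshold of Kesten and Stigum (1966). Our comparison with percolation follows an idea of Evans and Schulman (1999), which Polyanskiy and Wu (2017) developed for Bayesian networks. Their bounds concern a signal that enters at one vertex, and they use the contraction coefficient of each channel. For a Gaussian channel with a variance constraint, that coefficient equals one (Polyanskiy and Wu, 2016). We work with linear projections instead. We also let the signal enter at every vertex, which is what an eigenvalue bound requires, and we add a stopping argument to reach the critical window.

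Layered networks that preserve a signal appear in Makur et al. (2020) and Jiradilok and Mossel (2024). For the critical window of random graphs and of percolation on bounded-degree graphs, see Bollobás (1984) and Nachmias and Peres (2010).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|M|_\infty$ for the largest absolute entry of $M$, and $M_{*j}$ and $M_{i*}$ for columns and rows. The notation $a\asymp_d b$ means that $a/b$ lies between two positive constants depending only on $d$.

We scale the common noise variance to one. A GBN on $[p]$ is then given by

$$X=BX+N,\qquad N\sim\mathcal N(0,I),$$

where $B_{ij}\ne0$ exactly when $j\to i$ is an edge of the DAG. The parent set of $i$ is $\pi(i)$. The matrix of total effects is $L=(I-B)^{-1}$, and the covariance and precision matrices are

$$\Sigma=LL^T,\qquad\Omega=(I-B)^T(I-B).$$

Following Ghoshal and Honorio (2017), we call $-\Omega_{ij}$ the *effective influence* between distinct vertices $i$ and $j$. The Markov blanket of $i$ consists of the $j$ for which it is nonzero. A vertex without children is *terminal*, and a set is *ancestral* if it contains the parents of all its members.

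For a symmetric matrix $M$ and a set $S$ with complement $U$, let $M^S=M_{SS}-M_{SU}M_{UU}^{-1}M_{US}$. This is the result of applying (1) to each vertex of $U$ in turn. If $S$ is ancestral, then $\Omega^S$ is the precision matrix of the subnetwork on $S$. In particular,

$$\Omega^S_{jj}=1+\sum_{c\in S}B_{cj}^2,\qquad\text{and}\qquad\Omega^S_{ij}=-B_{ij}\ \text{ if $i$ is terminal in $S$ and $j\neq i$}.\tag{2}$$

**Definition 1 (Amplification and tolerance).** For a symmetric matrix $E$, let

$$\operatorname{err}(E)=\max_S\big|(\Omega+E)^S-\Omega^S\big|_\infty,$$

where $S$ ranges over the nonempty ancestral sets and an undefined term counts as $\infty$. The *amplification* of the network is $\limsup_{E\to0}\operatorname{err}(E)/\|E\|$. Its *tolerance* is the supremum of the $\varepsilon$ such that $\operatorname{err}(E)\le1/2$ whenever $\|E\|\le\varepsilon$.

If Markov blankets have size at most $k$ and $E$ vanishes outside the support of $\Omega$, then $|E|_\infty\le\|E\|\le(k+1)|E|_\infty$. For sparse estimates, the choice of norm therefore affects only constants.

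**Definition 2.** Let $\chi=\max_j\|L_{*j}\|^2$ and $\lambda=\lambda_{\max}(\Sigma)=\|L\|^2$.

These satisfy $1\le\chi\le\lambda\le\operatorname{tr}\Sigma$.

### 3.1 Assumptions

**Assumption 1 (Sparsity).** Every vertex has at most $d$ children, where $d\ge2$.

**Assumption 2 (Bounded variances).** $\Sigma_{ii}\le V$ for all $i$, where $V>1$.

Let $\mathcal G(p,d,V)$ be the class of networks on $[p]$ that satisfy both assumptions. Let $\chi^*$ and $\lambda^*$ be the suprema of $\chi$ and $\lambda$ over this class. Throughout,

$$\eta=1-1/V,\qquad\theta=d\eta-1.$$

The threshold $\theta=0$ corresponds to $V=d/(d-1)$. The class allows arbitrary in-degrees, signs, weak edges and cancellations. Our lower bounds on $\chi^*$ and $\lambda^*$ hold in the smaller class $\mathcal G_0(p,d,V)$ defined by one further condition.

**Assumption 3 (Regularity).** Every vertex has at most $d$ parents, and every edge weight has absolute value at least $1/(4d)$.

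Any acyclic linear structural equation model with uncorrelated, nondegenerate noise can be rescaled to have unit noise variances. Assumption 2 then says that each $R^2$ is at most $\eta$, and the largest eigenvalue of the correlation matrix lies in $[\lambda/V,\lambda]$. Theorems 1 and 2 concern only second moments, so they apply to all such models.

## 4 Results

We first reduce error propagation to $\chi$ and $\lambda$, then determine their worst cases, and finally draw the consequences for learning. All proofs are in Appendix A.

### 4.1 Removing terminal vertices

Under our assumptions the diagonal of the precision matrix is bounded for every value of $\theta$.

**Lemma 1.** *Every network in $\mathcal G(p,d,V)$ has $\Omega_{jj}\le V^d$ for all $j$. If in-degrees or Markov blanket sizes are at most $k$, then $1\le\|\Omega\|\le(k+1)V^d$.*

For such networks, the condition number of $\Sigma$ is thus within a constant factor of $\lambda$.

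**Lemma 2.** *Every network in $\mathcal G(p,d,V)$ satisfies the following.*

1. *If $\|E\|\le1/(2\lambda)$, then $\operatorname{err}(E)\le2dV^d\chi\|E\|$.*
2. *If $0<\varepsilon<1/\lambda$, then $\operatorname{err}(-\varepsilon I)\ge\chi\varepsilon$. Moreover, $\operatorname{err}(-I/\lambda)\ge1$.*

*Hence the amplification lies in $[\chi,\,2dV^d\chi]$ and the tolerance lies in $[1/(4dV^d\lambda),\,1/\lambda]$.*

### 4.2 Comparison with percolation

Declare each vertex *open* with probability $q$, independently, and write $\Pr_q$ for the resulting law. A directed path is open if all its vertices except possibly the first are open. Its length is its number of edges, and paths of length zero are allowed.

Write $j\rightsquigarrow i$ if there is an open path from $j$ to $i$, and $j\rightsquigarrow_{<\ell}i$ if there is one of length less than $\ell$. Let $A_i^\ell$ be the event that an open path of length $\ell$ ends at $i$. Let $D_j^\ell$ be the event that one starts at $j$.

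**Lemma 3.** *Every network in $\mathcal G(p,d,V)$ satisfies*

$$L_{ij}^2\le V\Pr\nolimits_\eta[j\rightsquigarrow i].\tag{3}$$

*Moreover, for every unit vector $u$, every $q\in(\eta,1)$ and every integer $\ell\ge1$,*

$$(Lu)_i^2\le V\Pr\nolimits_q[A_i^\ell]+\frac{q}{q-\eta}\sum_ju_j^2\Pr\nolimits_q[j\rightsquigarrow_{<\ell}i].\tag{4}$$

The right-hand sides do not involve the weights. Below the threshold, counting paths gives an exact answer.

**Theorem 1.** *If $d\eta<1$, then every network in $\mathcal G(p,d,V)$ satisfies*

$$\lambda\le\frac1{(1-\sqrt{d\eta})^2},\qquad\chi\le\frac V{1-d\eta}.$$

*The first bound is the limit of $\lambda^*$ as $p\to\infty$.*

Theorem 1 does not follow from a bound of the form $\|B\|<1$. A source with $d$ children, joined by edges of weight $\sqrt{V-1}$, has $\|B\|>1$ as soon as $\eta>1/(d+1)$.

### 4.3 The critical window

Near the threshold we must control long open paths. Since in-degrees are unrestricted, a particular vertex may be likely to end such a path. The next lemma shows that an average vertex is not.

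**Lemma 4.** *Under Assumption 1, for $1/d\le q<1$ and $\ell\ge1$,*

$$\frac1p\sum_i\Pr\nolimits_q[A_i^\ell]\le\frac{2(dq)^\ell}{\ell},\qquad\max_j\Pr\nolimits_q[D_j^\ell]\le\frac{2d(dq)^\ell}{\ell}.$$

For the lower bounds we combine two kinds of layers. Tree layers copy the signal, and de Bruijn layers average out the noise.

**Lemma 5.** *Let $g>0$ satisfy $\kappa:=\eta-g^2/d>0$. Let $H\ge1$ be an integer, and put $G_t=\sum_{r=0}^tg^{2r}$. There is a network satisfying Assumptions 1 and 2, with layers $0,\dots,H$ and edges only from each layer to the next, such that:*

1. *layer $0$ is a single vertex, and layer $t$ has at most $dG_t/\kappa$ vertices;*
2. *in-degrees are at most $d$, and every weight is $g/d$ or $g/\sqrt d$;*
3. *the indicator vectors $f_t$ of the layers, normalized to unit length, satisfy $Bf_{t-1}=gf_t$.*

**Theorem 2.** *Let $p\ge64$ and $\theta\le1/4$. Then*

$$(\chi^*,\lambda^*)\asymp_d\begin{cases}(|\theta|^{-1},\ \theta^{-2})&\text{if }\theta\le-p^{-1/3},\\ (p^{1/3},\ p^{2/3})&\text{if }|\theta|\le p^{-1/3},\\ (\theta^2p,\ \theta p)&\text{if }\theta\ge p^{-1/3}.\end{cases}$$

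*A single network in $\mathcal G_0(p,d,V)$ attains both orders. The worst-case amplification is $\asymp_d\chi^*$, and the worst-case tolerance is $\asymp_d1/\lambda^*$.*

The class grows with $V$, and $\lambda\le Vp$. So $\chi^*$ and $\lambda^*$ have order $p$ for every fixed $V>d/(d-1)$.

**Remark 1.** The extremal networks have positive weights and Markov blankets of size at most $3d-1$. In every ancestral subnetwork, adjacent vertices have effective influence at least $g/d$, and vertices with a common child have effective influence at most $-g^2/d^2$. Here $g^2\ge1/2$. These networks therefore satisfy the restricted strong adjacency faithfulness (RSAF) condition of Ghoshal and Honorio (2017), with a constant independent of $p$.

### 4.4 Sample complexity

Call $\widehat\Omega$ an *$\varepsilon$-spectral estimate* if $(1-\varepsilon)\Omega\preceq\widehat\Omega\preceq(1+\varepsilon)\Omega$. Such an estimate gives the variance of every linear combination of the variables to relative error $O(\varepsilon)$. Schur complements are monotone, so this guarantee passes through (1) without loss. The next theorem determines its cost.

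**Theorem 3.** *For each $d\ge2$ there is $\varepsilon_d>0$ with the following property. Let $p\ge64$, $|\theta|\le1/4$ and $0<\varepsilon\le\varepsilon_d$. Let $n^*$ be the least number of i.i.d. samples from which some estimator returns an $\varepsilon$-spectral estimate with probability at least $3/4$, for every network in $\mathcal G_0(p,d,V)$. Then*

$$n^*\asymp_d\frac{\lambda^*+\log p}{\varepsilon^2}.$$

*The upper bound is achieved in polynomial time for fixed $d$. The lower bound holds even if the DAG is known.*

For fixed $\theta$ and $\varepsilon$, the sample complexity thus has order $\log p$ when $\theta<0$, order $p^{2/3}$ when $\theta=0$, and order $p$ when $\theta>0$.

### 4.5 Learning the DAG from one precision estimate

The following algorithm combines (1) with the smallest-diagonal rule of Ghoshal and Honorio (2018). It never returns to the data.

**Algorithm 1.** The input is a symmetric matrix $\widehat\Omega$, an accuracy $\varepsilon$ and a weight bound $\beta\in(0,1]$.

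1. Set to zero all entries of $\widehat\Omega$ of absolute value at most $\varepsilon$.
2. Choose a remaining vertex $i$ with the smallest $\widehat\Omega_{ii}$.
3. Declare as its parents the remaining $j\ne i$ with $|\widehat\Omega_{ij}|>\beta\widehat\Omega_{ii}/2$.
4. Remove $i$ by (1). If any vertex remains, go to step 2.

**Corollary 1.** *Consider a network in $\mathcal G(p,d,V)$ with Markov blankets of size at most $k$ and weights of absolute value at least $\beta$. Algorithm 1 returns its DAG whenever*

$$|\widehat\Omega-\Omega|_\infty\le\varepsilon\le\frac1{2(k+1)}\min\Big\{\frac1{2\lambda},\frac{\beta^2}{8dV^d\chi}\Big\}.$$

Fix $d,k,V$ and $\beta$. Below the threshold, Theorem 1 shows that an accuracy independent of $p$ suffices. The CLIME estimator of Cai et al. (2011) provides it from $O(\log p)$ samples. For any $V$, an accuracy of order $1/p$ suffices, because $\chi\le\lambda\le Vp$. No algorithm can improve this exponent in general.

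**Theorem 4.** *For every $\gamma\in(0,1)$ there are $c,C>0$ such that, for infinitely many $p$, two networks on $[p]$ have the following properties.*

1. *Their variances are at most $64$, their degrees and Markov blanket sizes are at most $C$, and their weights have absolute value in $[c,3/2]$.*
2. *In every ancestral subnetwork, each effective influence is either zero or at least $c$ in absolute value, and it is nonzero on every edge.*
3. *The first has an edge $1\to2$ of weight one, and the second has an edge $2\to1$ of weight one.*
4. *Their precision matrices differ by at most $Cp^{-\gamma}$, both entrywise and in spectral norm.*

**Remark 2.** These networks satisfy RSAF, and all model constants in Theorem 1 of Ghoshal and Honorio (2017) stay bounded. Regard one precision matrix as an estimate of the other. The proof of Theorem 4 shows that correct removals of terminal vertices turn an error of $O(p^{-\gamma})$ into an off-diagonal error of $1$. Thus their hypotheses do not justify carrying the entrywise bound through (1). This is a statement about worst-case errors. We do not claim that CLIME makes such errors, and their algorithm also uses regressions on the data.

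**Concluding remarks.** The product $d\eta$ decides whether bounded variances control error propagation, conditioning and the cost of spectral estimation. Two questions remain. We have not optimized the dependence on $d$ in Theorems 2 and 3. Also, the networks of Theorem 4 lie well above the threshold. A method that exploits the sparsity of $B$ may tolerate constant entrywise error for some $V>d/(d-1)$, and we do not know the largest such $V$.

## Appendix A: Detailed Proofs

We fix a topological order. The words "earlier" and "later" refer to it.

**Proof of Lemma 1.** Let $c_1,c_2,\dots$ be the children of $j$ in order, and put $\omega_r=1+\sum_{s\le r}B_{c_sj}^2$. Let $S$ be the set of vertices earlier than $c_r$. By (2), $\operatorname{Var}(X_j\mid X_{S\setminus j})=1/\omega_{r-1}$. Hence

$$V-1\ge\operatorname{Var}(B_{c_r*}X)\ge\operatorname{Var}(B_{c_r*}X\mid X_{S\setminus j})=B_{c_rj}^2/\omega_{r-1}.$$

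So $\omega_r\le V\omega_{r-1}$, which gives $\Omega_{jj}\le V^d$.

Since $\Omega$ is positive definite, all its entries are at most $V^d$ in absolute value. If Markov blankets have size at most $k$, the norm bound follows by summing over a row. If in-degrees are at most $k$, Cauchy–Schwarz in each row gives

$$\|(I-B)x\|^2\le(k+1)\sum_j\Omega_{jj}x_j^2.$$

Finally, $\|\Omega\|\ge\Omega_{jj}\ge1$. ∎

**Proof of Lemma 2.** Let $S$ be ancestral with complement $U$, and define $R$ by $\mathbb E[X\mid X_S]=RX_S$. Then

$$R_{S*}=I,\qquad R_{U*}=-\Omega_{UU}^{-1}\Omega_{US}=L_{UU}B_{US}.$$

The column $B_{*j}$ has at most $d$ nonzero entries, so Lemma 1 gives

$$\|R_{*j}\|^2\le1+\|B_{*j}\|_1^2\,\chi\le1+d(V^d-1)\chi\le dV^d\chi.$$

Congruence by $\begin{pmatrix}I&0\\R_{U*}&I\end{pmatrix}$ preserves the Schur complement on $S$. Since $(\Omega R)_{U*}=0$ and $R^T\Omega R=\Omega^S$, we obtain

$$(\Omega+E)^S-\Omega^S=R^TER-(ER)_{U*}^T\big((\Omega+E)_{UU}\big)^{-1}(ER)_{U*}.\tag{5}$$

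If $\|E\|\le1/(2\lambda)$, then $\Omega+E\succeq I/(2\lambda)$. Each term on the right of (5) then has entries at most $dV^d\chi\|E\|$ in absolute value. This proves part 1.

For part 2, choose $j$ attaining $\chi$ and let $U$ be its set of proper descendants. Then $R_{*j}=L_{*j}$. For $E=-\varepsilon I$ with $\varepsilon<1/\lambda$, the subtracted term in (5) is positive semidefinite. So the $(j,j)$ entry of (5) is at most $-\varepsilon\chi$.

The matrix $\Omega-I/\lambda$ is singular. Eliminating its vertices in reverse order therefore meets a zero pivot, whereas by (2) every true pivot equals $1$.

The bounds on amplification and tolerance follow from these two parts and $\chi\le\lambda$. ∎

**Proof of Lemma 3.** Fix a unit vector $u$ and put $\xi=u^TN$. Let $J(S)$ be the variance of the orthogonal projection of $\xi$ onto the span of $X_S$. Then $J(\varnothing)=0$ and $J(S)\le1$. Also,

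$$(Lu)_i^2=\operatorname{Cov}(X_i,\xi)^2\le VJ(\{i\}).\tag{6}$$

*One step.* Suppose that $c$ is later than every vertex of $S$. Let $Z$ be the residual of $B_{c*}X$ after projection onto $X_S$, and put $s=\operatorname{Var}(Z)\le V-1=V\eta$. The residual of $X_c$ is $Z+N_c$, which has variance $1+s$.

Put $\Delta=J(S\cup\pi(c))-J(S)$. The variable $Z$ lies in the span of $X_{S\cup\pi(c)}$ and is orthogonal to $X_S$. Hence $\operatorname{Cov}(\xi,Z)^2\le s\Delta$, and

$$J(S\cup\{c\})-J(S)=\frac{(u_c+\operatorname{Cov}(\xi,Z))^2}{1+s}\le\frac{(|u_c|+\sqrt{s\Delta})^2}{1+s}.$$

Let $a=q/(V(q-\eta))$. By Cauchy–Schwarz, the last numerator is at most $(1/a+s/q)(au_c^2+q\Delta)$. The quantity $1/a+s(1/q-1)$ increases with $s$ and equals $1$ at $s=V\eta$. So $1/a+s/q\le1+s$, and

$$J(S\cup\{c\})\le au_c^2+(1-q)J(S)+qJ(S\cup\pi(c)).\tag{7}$$

If $u_c=0$, then (7) also holds with $q=\eta$ and without its first term, because $s/(1+s)\le\eta$.

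*Exploration.* Start from $S_0=\{i\}$. At each step, remove the latest vertex $c$ of the current set and reveal whether it is open. If it is, add its parents to the set. The removed vertices strictly decrease in the order, so each revealed state is independent of the past and there are at most $p$ steps. Every member of $S_t$ is joined to $i$ by a path already known to be open. By (7),

$$J(S_t)+a\sum_{c\text{ removed by time }t}u_c^2$$

is a submartingale.

To prove (4), stop when the set is empty or the revealed states exhibit an open path of length $\ell$ ending at $i$. Every removed vertex $c$ then satisfies $c\rightsquigarrow_{<\ell}i$. The final value of $J$ is at most the indicator of $A_i^\ell$. Optional stopping and (6) give (4).

To prove (3), take $u=e_j$ and $q=\eta$, and stop when the set is empty or contains $j$. Every removed vertex has $u_c=0$, so $J(S_t)$ itself is a submartingale. Its final value is at most the indicator of $j\rightsquigarrow i$. ∎

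**Proof of Theorem 1.** At most $d^r$ paths of length $r$ start at a given vertex, so

$$\sum_i\Pr\nolimits_q[j\rightsquigarrow_{<\ell}i]\le\sum_{r<\ell}(dq)^r.\tag{8}$$

Summing (3) over $i$ gives the bound on $\chi$.

Now take $\ell=p$ in (4), so that $A_i^\ell$ is impossible. Take $q=\sqrt{\eta/d}$, which lies in $(\eta,1/d)$. Summing over $i$ gives

$$\|Lu\|^2\le\frac1{(1-\eta/q)(1-dq)}=\frac1{(1-\sqrt{d\eta})^2}.$$

For sharpness, take the complete $d$-ary tree of depth $H$, directed away from the root, with all weights $\sqrt\eta$. Its variances are less than $\sum_{r\ge0}\eta^r=V$. On the normalized indicators of the levels, $L$ acts as the lower triangular matrix $(g^{t-s})_{0\le s\le t\le H}$ with $g=\sqrt{d\eta}$. Applying this matrix to a constant vector gives $\liminf_{H\to\infty}\lambda\ge(1-g)^{-2}$. Adding isolated vertices covers every large $p$. ∎

**Proof of Lemma 4.** Let $\Phi(z)=q(1-(1-z)^d)$, and define $z_0=1$ and $z_{\ell+1}=\Phi(z_\ell)$. For $z\in[0,1]$ and $d\ge2$,

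$$1-(1-z)^d\le z\big(1+(d-1)(1-z)\big)\le dz(1-z/2)\le\frac{dz}{1+z/2}.$$

Hence $1/z_{\ell+1}\ge(1/z_\ell+1/2)/(dq)$. Since $dq\ge1$, this gives $z_\ell\le2(dq)^\ell/\ell$.

Put $x_i^\ell=\Pr_q[A_i^\ell]$. The event $A_i^{\ell+1}$ occurs exactly when $i$ is open and $A_j^\ell$ occurs for some parent $j$. The latter events do not depend on the state of $i$. Decreasing events are positively correlated under a product measure (Harris, 1960), so

$$x_i^{\ell+1}\le q\Big(1-\prod_{j\in\pi(i)}(1-x_j^\ell)\Big).$$

For $\ell\ge1$, let $h_i^\ell=-\log(1-x_i^\ell)$, which is finite because $x_i^\ell\le q$. Let $\bar h^\ell$ be its average over $i$. The last display says that

$$h_i^{\ell+1}\le\psi\Big(\sum_{j\in\pi(i)}h_j^\ell\Big),\qquad\psi(h)=-\log(1-q+qe^{-h}).$$

The function $\psi$ is increasing and concave, and each $j$ belongs to at most $d$ parent sets. Jensen's inequality gives $\bar h^{\ell+1}\le\psi(d\bar h^\ell)$. Thus $y_\ell=1-e^{-\bar h^\ell}$ satisfies $y_1\le q=z_1$ and $y_{\ell+1}\le\Phi(y_\ell)$, so $y_\ell\le z_\ell$. By the arithmetic–geometric mean inequality, $p^{-1}\sum_ix_i^\ell\le y_\ell$. This proves the first bound.

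The event $D_j^{\ell+1}$ occurs exactly when some child $c$ is open and $D_c^\ell$ occurs. The same correlation inequality shows that $w_\ell=q\max_j\Pr_q[D_j^\ell]$ satisfies $w_{\ell+1}\le\Phi(w_\ell)$. Since $w_0=z_1$, we get $w_\ell\le z_{\ell+1}\le dqz_\ell$. This proves the second bound. ∎

**Proof of Lemma 5.** Put $m_0=0$. For $t\ge1$, set $m_t=m_{t-1}$ if $d^{m_{t-1}}\ge G_t/\kappa$, and $m_t=m_{t-1}+1$ otherwise. Since $\kappa<1$, we have $m_1=1$. Induction gives $d^{m_t}\le dG_t/\kappa$.

Layer $t$ consists of the words of length $m_t$ over an alphabet of $d$ letters. For each word $x$ in layer $t-1$ and each letter $a$, draw an edge from $x$ to the word in layer $t$ formed by the last $m_t$ letters of $xa$. Give it weight $(g/d)\,d^{(m_t-m_{t-1})/2}$. Each vertex outside the last layer has $d$ children, and each vertex of layer $t\ge1$ has $d^{1-(m_t-m_{t-1})}$ parents. Properties 1–3 follow directly.

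It remains to bound the variances. Fix $y$ in layer $t$, fix $s\le t$, and put $r=t-s$. Paths from layer $s$ to $y$ correspond to pairs $(x,z)$, where $x$ lies in layer $s$, $z$ is a word of length $r$, and $xz$ ends in $y$. There are $d^{m_s+r-m_t}$ such pairs. Each $x$ occurs in either none or exactly $d^{\max(r-m_t,0)}$ of them. Every path has weight $(g/d)^rd^{(m_t-m_s)/2}$. Therefore

$$\sum_{x\text{ in layer }s}L_{yx}^2=g^{2r}d^{-\min(r,m_t)}.$$

Summing over $s$, the common variance $v_t$ of layer $t$ satisfies

$$v_t\le\frac1{1-g^2/d}+\frac{G_t}{d^{m_t}}.$$

We show $v_t\le V$ by induction, starting from $v_0=1$. If $m_t=m_{t-1}$, the last term above is at most $\kappa$, and

$$V-\frac1{1-g^2/d}=\frac{\kappa}{(1-\eta)(1-g^2/d)}\ge\kappa.$$

Otherwise $y$ has a single parent, and $v_t=1+(g^2/d)v_{t-1}\le1+\eta V=V$. ∎

**Proof of Theorem 2.** Here $V\le8/3$, so the statements about amplification and tolerance follow from Lemma 2.

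*Upper bounds.* For $\theta<0$, Theorem 1 gives $\chi^*\le2/|\theta|$ and $\lambda^*\le4/\theta^2$.

Suppose that $p^{-1/3}\le\theta\le1/4$, and put $\ell=\lceil1/\theta\rceil\le2/\theta$. Take $q=(1+2\theta)/d$, so that $\eta<q<1$ and $(dq)^\ell\le e^4$. Sum (4) over $i$ and use (8) and Lemma 4:

$$\lambda\le\frac{2e^4Vp}{\ell}+\frac{1+2\theta}{\theta}\,e^4\ell=O(\theta p+\theta^{-2})=O(\theta p).$$

For $\chi$, take $q=\eta$, so that $(dq)^{2\ell}\le e^4$. An open path from $j$ to $i$ of length at least $2\ell$ certifies $D_j^\ell$ and $A_i^\ell$ with disjoint sets of open vertices. The probability that two increasing events occur disjointly is at most the product of their probabilities (van den Berg and Kesten, 1985). Hence

$$\Pr\nolimits_\eta[j\rightsquigarrow i]\le\Pr\nolimits_\eta[j\rightsquigarrow_{<2\ell}i]+\Pr\nolimits_\eta[D_j^\ell]\Pr\nolimits_\eta[A_i^\ell].$$

Now (3), (8) and Lemma 4 give

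$$\chi\le Ve^4\big(2\ell+4dp/\ell^2\big)=O(d\theta^2p).$$

The class grows with $\theta$. So the bounds at $\theta=p^{-1/3}\le1/4$ also cover the range $|\theta|\le p^{-1/3}$.

*Lower bounds.* We use Lemma 5 with $g^2\ge1/2$, and add isolated vertices to reach size $p$. The resulting network lies in $\mathcal G_0(p,d,V)$. It satisfies $Lf_s=\sum_{t\ge s}g^{t-s}f_t$, so $\chi\ge\|Lf_0\|^2=G_H$.

Put $h=\lfloor(H-1)/2\rfloor$. Let $U$ be the union of the layers $t>h$, and let $S$ be its complement, which is ancestral. Let $u$ be the unit vector proportional to $\sum_{s\le h}g^{-s}f_s$. Then

$$\lambda\ge\|(Lu)_U\|^2=\Big(\sum_{t=h+1}^Hg^{2t}\Big)\Big(\sum_{s=0}^hg^{-2s}\Big).\tag{9}$$

The first sum has at least $(H+1)/2$ terms, and the second has at least $(H+1)/3$.

*Case 1: $\theta\le p^{-1/3}$.* Put $\zeta=\max(|\theta|,p^{-1/3})$ and $H=\lfloor1/(2d\zeta)\rfloor$. If $H=0$, the claimed orders are bounded in terms of $d$, and the empty graph suffices.

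Otherwise take $g^2=1-2\zeta\ge1/2$. Then $\kappa\ge\zeta/d$ and $G_t\le t+1$. The number of vertices is at most

$$1+2d^2H^2/\zeta\le1+\zeta^{-3}/2\le p.$$

Also $g^{2H}\ge1-2\zeta H\ge1/2$. So $G_H\ge(H+1)/2$, and the right side of (9) is at least $(H+1)^2/12$. These are at least $1/(4d\zeta)$ and $1/(48d^2\zeta^2)$ respectively.

*Case 2: $\theta>p^{-1/3}$.* If $\theta p\le8d^2$, the empty graph again suffices. Otherwise take $g^2=1+\theta/2$, so that $\kappa=\theta/(2d)$. Put $F_H=\sum_{t\le H}G_t$, and let $H$ be the largest integer with $F_H\le\theta p/(2d^2)$. The network then has at most $p$ vertices. Since $F_1\le4$, we have $H\ge1$. Since $F_{H+1}\le4F_H$, we have $F_H\ge\theta p/(8d^2)$.

The inequality $G_{H-s}\le g^{-2s}G_H$ gives

$$F_H\le G_H\sum_{s=0}^Hg^{-2s}\le3G_H/\theta.$$

Thus $\chi\ge\theta^2p/(24d^2)$. As $g>1$, the right side of (9) is at least

$$\frac{G_H}{2}\cdot\frac13\sum_{s=0}^Hg^{-2s}\ge\frac{F_H}6\ge\frac{\theta p}{48d^2}.\qquad∎$$

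**Proof of Theorem 3.** The constants $c_d,C_d>0$ depend only on $d$.

*Upper bound.* Daskalakis et al. (2025) prove the following. Suppose that the noise variances are $1$, in-degrees are at most $d$, weights are at least $\beta$ in absolute value, and $\tau=\max_j\Omega_{jj}$. Then

$$O\big(\max(\beta^{-4},\tau\beta^{-2})\,(d\log p+\log(1/\delta))\big)$$

samples and $p^{O(d)}$ regressions recover the DAG with probability at least $1-\delta$. By Lemma 1 and Assumption 3, $C_d\log p$ samples suffice for $\delta=1/12$.

It remains to analyze least squares on the true parent sets. Let $\widehat B$ be the fitted weight matrix, and put $\widehat\Omega=(I-\widehat B)^T(I-\widehat B)$ and $\Gamma=(\widehat B-B)L$. Then $L^T\widehat\Omega L=(I-\Gamma)^T(I-\Gamma)$, while $L^T\Omega L=I$. So it is enough to show $\|\Gamma\|\le\varepsilon/3$.

Let $\widehat\Sigma$ be the sample second-moment matrix. If $n\ge C_d\log p$, then with probability at least $11/12$ we have $\widehat\Sigma_{\pi(i)\pi(i)}\succeq\frac12\Sigma_{\pi(i)\pi(i)}$ for all $i$. This follows from a union bound and the fact that an $n\times m$ standard Gaussian matrix has least singular value at least $\sqrt n-\sqrt m-t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

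Let $Q_i$ be the squared norm of the projection of the $i$-th noise column onto the span of the data columns of $\pi(i)$. Given all earlier noise columns, $Q_i$ is chi-squared with $|\pi(i)|$ degrees of freedom. The $Q_i$ are therefore independent. On the event above, $\|\Gamma_{i*}\|^2\le2Q_i/n$.

The row $\Gamma_{i*}$ lies in the range of the deterministic orthogonal projector

$$P_i=L_{\pi(i)*}^T\,\Sigma_{\pi(i)\pi(i)}^{-1}\,L_{\pi(i)*}.$$

Consequently $\Gamma^T\Gamma\preceq\frac2n\sum_iQ_iP_i$. Each vertex lies in at most $d$ parent sets, so $\sum_iP_i\preceq d\|\Omega\|L^TL$. By Lemma 1, $\|\sum_iP_i\|\le C_d\lambda^*$.

For independent symmetric matrices $Y_i$ and $s>0$, Tropp (2012, Theorem 3.6) gives

$$\Pr\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big]\le e^{-st}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{sY_i}\Big).$$

Take $Y_i=Q_iP_i$ and $s=1/4$. Then $\log\mathbb Ee^{sY_i}=\frac12|\pi(i)|(\log2)P_i\preceq dP_i$. So with probability at least $11/12$,

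$$\Big\|\sum_iQ_iP_i\Big\|\le4d\Big\|\sum_iP_i\Big\|+4\log(12p).$$

On the intersection of the three events, the DAG is correct and $\|\Gamma\|^2\le C_d(\lambda^*+\log p)/n$. This proves the upper bound.

*The lower bound $\log p/\varepsilon^2$.* Take $\lfloor p/2\rfloor$ disjoint edges of weight $1/(2d)$. Under hypothesis $j$, reduce the $j$-th weight by $10\varepsilon$. For $\varepsilon\le1/(40d)$, all these networks lie in $\mathcal G_0(p,d,V)$ and have $\|\Omega\|\le2$. An $\varepsilon$-spectral estimate then has entrywise error at most $2\varepsilon$, so it identifies $j$. With $n$ samples, each hypothesis has Kullback–Leibler divergence $50n\varepsilon^2$ from the unmodified network. Fano's inequality gives $n^*\ge c\log p/\varepsilon^2$ for an absolute constant $c>0$.

*The lower bound $\lambda^*/\varepsilon^2$.* In the cases where the proof of Theorem 2 used the empty graph, $\lambda^*\le C_d$ and the previous bound suffices. In the other cases, take the network, the sets $S,U$ and the vector $u$ from (9). The weights are at least $1/(2d)$, the vector $u$ is supported on $S$, and $y=(Lu)_U$ satisfies $\|y\|^2\ge c_d\lambda^*$ with $c_d\le1$.

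Put $K^2=1000/c_d$, assume $\varepsilon\le1/(4K^2)$, and let $\delta=K\varepsilon/\sqrt{\lambda^*}$. For $\omega\in\{0,1\}^U$, extended by zero on $S$, define

$$B^\omega=(I-\delta\operatorname{diag}\omega)B.$$

Reducing positive weights reduces every entry of $L$. So all these networks lie in $\mathcal G_0(p,d,V)$, and they share one DAG. Changing $\omega_i$ alters only the equation of $X_i$. It costs divergence $\frac12\delta^2\operatorname{Var}_\omega(B_{i*}X)\le\delta^2V/2$ per sample.

Suppose that $n\le1/(4V\delta^2)$, and choose $\omega$ uniformly at random. By Pinsker's inequality, the sample laws for neighboring values of $\omega$ are within total variation $1/4$. Any estimator $\widehat\omega$ therefore errs in each coordinate with probability at least $3/8$, and

$$\mathbb E\sum_{i\in U}y_i^2\,\mathbf 1[\widehat\omega_i\ne\omega_i]\ge\tfrac38\|y\|^2.\tag{10}$$

Now put $\Gamma=\delta(\operatorname{diag}\omega)BL$. Since $BL=L-I$, we have $\|\Gamma\|\le2K\varepsilon$, and so $\|\Gamma\|^2\le\varepsilon$. Moreover,

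$$L^T\Omega^\omega L=(I+\Gamma)^T(I+\Gamma),\qquad\Gamma^Tu=0,\qquad(\Gamma u)_U=\delta\,\omega\circ y,$$

where $\circ$ is the entrywise product. If $\widehat\Omega$ is an $\varepsilon$-spectral estimate of $\Omega^\omega$, then

$$\big\|(L^T\widehat\Omega Lu)_U-\delta\,\omega\circ y\big\|\le\varepsilon\|I+\Gamma\|^2+\|\Gamma\|^2\le5\varepsilon.$$

Let $\widehat\omega$ minimize the left side over $\{0,1\}^U$. When the estimate is $\varepsilon$-spectral, the sum in (10) is at most $100\varepsilon^2/\delta^2\le\|y\|^2/10$. A success probability of $3/4$ would bound its expectation by $(1/4+1/10)\|y\|^2$, contradicting (10). Hence $n^*>\lambda^*/(4VK^2\varepsilon^2)$. ∎

**Proof of Corollary 1.** After step 1, the error $E$ vanishes outside the support of $\Omega$ and satisfies $|E|_\infty\le2\varepsilon$. So $\|E\|\le2(k+1)\varepsilon$, and Lemma 2 gives $\operatorname{err}(E)\le\beta^2/4$.

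Suppose that the remaining set is ancestral. By (2), the true diagonal entry is $1$ at a terminal vertex and at least $1+\beta^2$ at any other vertex. Step 2 therefore chooses a terminal vertex $i$, and $\widehat\Omega_{ii}\in[3/4,5/4]$. The entry $|\widehat\Omega_{ij}|$ is at least $3\beta/4$ if $j$ is a parent of $i$, and at most $\beta/4$ otherwise. So step 3 is correct, and the remaining set stays ancestral. ∎

**Proof of Theorem 4.** Choose an integer $b\ge8$ with $1-\log4/\log b\ge\gamma$. Take the complete $b$-ary tree of depth $h\ge2$, and attach two variables $X,Y$ to each node. Primes denote the variables of the parent node, and each occurrence of $N$ below is a new noise variable. The two networks correspond to the two signs in

$$t_l=\pm\tfrac12(4/b)^{l-1},\qquad1\le l\le h.$$

At the root, the network with sign $+$ has the edge $Y\to X$, and the network with sign $-$ has the edge $X\to Y$. Both edges have weight one. With $\rho=1/(2\sqrt b)$, the other equations are

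$$\begin{aligned}l=1:&\quad X=\rho(2+t_1)X'+\rho(2-t_1)Y'+N,&&Y=(1+t_1)X+\rho(X'-Y')+N,\\ l\ge2:&\quad X=\tfrac12(t_l-1)X'+\tfrac12Y'+N,&&Y=(1+t_l)X+\tfrac12X'+N.\end{aligned}$$

Property 3 holds by construction. The weights have absolute value in $[\rho,3/2]$, and degrees and Markov blanket sizes are at most $2b+3$.

*Variances.* Put $W=Y-X$. We claim that $X$ and $W$ have standard deviation at most $4$ at every level $l\ge1$. The root variables have standard deviation at most $\sqrt2$, so at level $1$ the triangle inequality gives the bounds $2$ and $5/2$. For $l\ge2$ we have $|t_l|\le1/4$ and

$$X=\tfrac12(W'+t_lX')+N,\qquad W=t_lX+\tfrac12X'+N.$$

By induction, the two standard deviations are at most $7/2$ and $31/8$. Thus all variances are at most $64$, which completes property 1.

*Precision matrices.* Between a node and its parent, the entries $(\Omega_{XX'},\Omega_{XY'},\Omega_{YX'},\Omega_{YY'})$ equal

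$$(-\rho,-3\rho,-\rho,\rho)\ \text{ at level }1,\qquad(1,-\tfrac12,-\tfrac12,0)\ \text{ at levels }l\ge2.$$

At the root, both networks have $\Omega_{XX}=\Omega_{YY}=45/16$ and $\Omega_{XY}=-5/16$. At a node of level $1\le l<h$,

$$\Omega_{XX}=1+(1+t_l)^2+\tfrac b4\big((1-t_{l+1})^2+1\big),\quad\Omega_{XY}=-(1+t_l)+\tfrac b4(t_{l+1}-1),\quad\Omega_{YY}=1+\tfrac b4.$$

Since $t_l=\frac b4t_{l+1}$, none of these entries depends on the sign. Entries between distinct nonadjacent nodes vanish.

The two precision matrices therefore differ only in the $2\times2$ blocks of the leaves. There $\Omega_{XX}$ differs by $4|t_h|$ and $\Omega_{XY}$ by $2|t_h|$. The spectral norm of the difference is at most $6|t_h|=3(4/b)^{h-1}$. Since $p\le4b^h$, this is at most $Cp^{-\gamma}$, which proves property 4.

*Ancestral subnetworks.* If a node keeps both variables, its entries with the parent node are those computed above. If it keeps only $X$, they are the negatives of the weights into $X$.

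Within a node of level $l\ge1$, each remaining child node contributes a negative amount to $\Omega^S_{XY}$. So $\Omega^S_{XY}\le-(1+t_l)\le-1/2$. At the root,

$$\Omega^S_{XY}\le-1+b\rho^2(4-t_1^2)=-1/16.$$

This proves property 2 with $c=\min(\rho,1/16)$.

Finally, remove all levels $l\ge2$. At level $1$ the entry $\Omega^S_{XY}$ then equals $-(1+t_1)$, which differs by $1$ between the two networks, as stated in Remark 2. ∎
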